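# Sparse Recovery from Saturated Measurements with Unknown Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recovery guarantees for saturated measurements presuppose that one can tell which measurements are saturated. This article removes that assumption. Sparse vectors are acquired through $y_i=\mathcal S_{\mu_i}(\langle a_i,x\rangle+e_i)$, where the $a_i$ are Gaussian and each sensor has its own unknown threshold $\mu_i$. If the thresholds are set before the matrix is drawn, polynomially many convex programs recover every $s$-sparse $x\in\mathbb R^N$ that leaves $\kappa s\ln(\mathrm eN/s)$ measurements nonsaturated, however small a fraction of the total this is. The sensitivity to the presaturation error $e$ matches, up to an absolute constant, the best possible with known thresholds. If the thresholds may depend on the matrix, a sharp transition occurs when half of the measurements are saturated, and a single convex program attains it.

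*Key words and phrases:* Compressive sensing, saturation, unknown thresholds, convex programming.

*AMS classification:* 94A12, 90C25, 60D05.

## 1 Introduction

Let $A\in\mathbb R^{m\times N}$, $m\le N$, have independent $\mathcal N(0,1)$ entries and rows $a_1^\top,\dots,a_m^\top$. Compressive sensing [9] recovers every $s$-sparse $x\in\mathbb R^N$ from $Ax$ once $m$ exceeds a constant multiple of

$$k:=sL,\qquad L:=\ln(\mathrm eN/s).\tag{1}$$

A sensor of finite range returns $\mathcal S_\mu(t)=\operatorname{sgn}(t)\min\{|t|,\mu\}$ instead of $t$. Following work of Laska et al. [13], Foucart and Needham [8] showed that $\ell_1$-minimization still recovers $x$ exactly when $\|x\|_2/\mu$ is small, and approximately when $\|x\|_2\le\beta\mu$ for a fixed $\beta$. Foucart and Li [7] added a presaturation error. They studied one procedure that is given a bound on this error and another that ignores it. More recently, Abdalla, Freeman, Ramos, and Taylor [1, Theorem 1.10] determined the stability of the inverse problem for large $\beta$. With $m\gtrsim k\beta\ln\beta$, errors are amplified by a factor of order $\beta^{3/2}$.

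The programs of [7, 8] begin by sorting the measurements: a nonsaturated one gives an equality and a saturated one gives an inequality. This is possible because the sensors share a known threshold. *Can a procedure ignore the thresholds, as the second procedure of [7] ignores the error?* We consider

$$y_i=\mathcal S_{\mu_i}(\langle a_i,x\rangle+e_i),\qquad i=1,\dots,m,\qquad \|e\|_2\le\eta,\tag{2}$$

where $\mu_1,\dots,\mu_m\in(0,\infty]$ are arbitrary and unknown. There is now one nuisance parameter per measurement, and the value of $y_i$ does not reveal whether $i$ belongs to

$$I=I(x):=\{i:|\langle a_i,x\rangle|<\mu_i\}.\tag{3}$$

The answer depends on when the thresholds are chosen. Below, $A_I$ is the submatrix of rows indexed by $I$.

- **Preset thresholds.** If the $\mu_i$ are fixed before $A$ is drawn, then all nonzero $s$-sparse $x$ with $|I|\ge\kappa k$ are recovered with
$$\frac{\|x-x^\sharp\|_2}{\|x\|_2}\le D\,\frac{\eta}{\|A_Ix\|_2},\tag{4}$$
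provided the last ratio is below an absolute constant. Recovery is exact when $\eta=0$. Neither the order of the error nor the order $k$ can be improved, even with known thresholds.

- **Adversarial thresholds.** If the $\mu_i$ may depend on $A$ and $x$, then for each $\gamma>0$ robust recovery is possible when $|I|\ge(1/2+\gamma)m$ and $m\ge\kappa_\gamma k$. Exact recovery cannot be guaranteed from $|I|\ge m/2$.

The idea is to treat every measurement as saturated. When $e=0$, the vector $x$ lies in the polyhedron defined by $\operatorname{sgn}(y_i)\langle a_i,z\rangle\ge|y_i|$ for all $i$, and the nonsaturated measurements are the constraints active at $x$.

To see why this can suffice, fix $x$ and suppose its support is known. Then $x$ is the point of least Euclidean norm in the polyhedron exactly when it lies in the cone generated by the vectors $\operatorname{sgn}(y_i)a_i$, $i\in I$, restricted to the support. Equivalently, the projections of these vectors on $x^\perp$ contain the origin in their convex hull. By Wendel's theorem [19], given $|I|=n\ge1$, this has probability $\mathbb P(\mathrm{Bin}(n-1,1/2)\ge s-1)$. Thus about $2s$ nonsaturated measurements are enough, regardless of how many saturated ones hide them.

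For unknown support and inaccurate data, we quantify the violation of the inequalities by

$$V(z):=\big\|(|y|-\operatorname{sgn}(y)\odot Az)_+\big\|_2.\tag{5}$$

Here $\odot$ is the entrywise product, $t_\pm=\max\{\pm t,0\}$, and $\operatorname{sgn}(0)=1$. For $\tau>0$, consider the second-order cone program

$$\underset{w\in\mathbb R^N,\ t\ge0}{\text{minimize}}\ \ \big\|(t|y|-\operatorname{sgn}(y)\odot Aw)_+\big\|_2+\sqrt L\,\|w\|_1-\tau t\quad\text{subject to}\quad\langle\operatorname{sgn}(y),Aw\rangle=1.\tag{6}$$

The *threshold-ignoring procedure* takes $A,y,s,\eta$ as inputs and has two steps.

1. Solve (6) for each integer power of two $\tau$ in $\bigcup_i[\,|y_i|/m,\ m|y_i|\,]$. There are at most $m(2\log_2m+1)$ such values. Whenever there is a minimizer with $t>0$, record one candidate $z=w/t$.

2. Output a candidate $x^\sharp$ of least Euclidean norm among those satisfying
$$V(z)+\sqrt L\,\sigma_s(z)_1\le2\eta,\tag{7}$$
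or output $0$ if there is none. As usual, $\sigma_s(z)_1$ is the $\ell_1$-distance from $z$ to the $s$-sparse vectors.

We know of no earlier guarantee for the model (2). The closest results treat the affected measurements as outliers at unknown locations. For adversarial outliers, $\ell_1$-regression tolerates a fraction of about $0.239$ and no more [12]. Fractions near one can be handled under randomness assumptions on the outliers [14], but saturation errors have locations and signs that depend on $Ax$. For additive outliers independent of the matrix, with a clean fraction $p$ in dimension $d$, known efficient methods need $d/p^2$ measurements although $d/p$ determine the vector. Diakonikolas et al. [6] give evidence that this quadratic dependence is unavoidable. Our first result shows that hidden saturation has no such computational cost.

Several ingredients are borrowed. Relaxing equations to inequalities and then selecting an extreme point is the principle of [2, 3, 10]. The constraint in (6) is that of Plan and Vershynin's one-bit program [15]. The variable $t$ comes from the Charnes–Cooper transformation [5], and the unsquared residual is as in the square-root Lasso [4].

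Section 2 states the tools, including a one-sided restricted isometry property for the nonsaturated rows. Sections 3 and 4 treat preset and adversarial thresholds, and Section 5 establishes optimality. The probabilistic statements are proved in the appendix.

## 2 Technical Tools

The letters $C,c,\upsilon$ denote positive absolute constants that may change between occurrences. We assume $m\ge k$ and set

$$\|v\|_*:=\sqrt k\,\|v\|_2+\sqrt L\,\|v\|_1,\qquad \Psi(r):=\mathbb P(|g|\le r),\quad g\sim\mathcal N(0,1).$$

The function $\Psi$ is $1$-Lipschitz and satisfies $\Psi(r)\ge r/2$ on $[0,1]$. For $s$-sparse $v$, one has $\|v\|_*\le2\sqrt k\|v\|_2$.

### 2.1 Consequences of the measurement model

Let $F:=\{i:\operatorname{sgn}(y_i)\ne\operatorname{sgn}\langle a_i,x\rangle\}$ index the signs flipped by the error. From (2),

$$V(x)\le\|e\|_2,\qquad |y_i-\langle a_i,x\rangle|\le|e_i|\ \ (i\in I),\qquad |\langle a_i,x\rangle|\le|e_i|\ \ (i\in F).\tag{8}$$

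Our recovery proofs use the model only through (8). These inequalities remain true if $y_i$ is any number between $\mathcal S_{\mu_i}(t_i)$ and $t_i:=\langle a_i,x\rangle+e_i$. The guarantees therefore also cover sensors that saturate gradually, each in its own unknown way, beyond their linear range.

### 2.2 Estimates for arbitrary sets of rows

With probability at least $1-\upsilon\exp(-k)$, for all $v\in\mathbb R^N$,

$$\|Av\|_2\le\sqrt m\|v\|_2+C\|v\|_*,\tag{9}$$

$$\|A_Xv\|_2\le C\|v\|_*\qquad\text{whenever }|X|\le s,\tag{10}$$

$$\|A_Jv\|_1\ge\frac{|J|^2}{2m}\|v\|_2-C\sqrt m\|v\|_*\qquad\text{for every set of rows }J.\tag{11}$$

### 2.3 One-sided restricted isometry property

Fix the thresholds. Given a nonzero $s$-sparse $x$, call a set $J$ *adapted to $x$* if

$$\{i:|\langle a_i,x\rangle|<\nu_i\}\subseteq J\subseteq\{i:|\langle a_i,x\rangle|\le\nu_i\},$$

where $\nu$ is either $(\mu_1,\dots,\mu_m)$ or a constant nonnegative sequence. Examples are $I(x)$ and any set $Z_j$ indexing $j$ smallest absolute entries of $Ax$.

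Let $B$ have rows $b_i^\top$, where $b_i:=\operatorname{sgn}(\langle a_i,x\rangle)a_i$. Put $M:=\sum_i\Psi(\nu_i/\|x\|_2)$ and $\rho:=10^{-4}$. With probability at least $1-\upsilon\exp(-k)$, the following hold simultaneously for all nonzero $s$-sparse $x$, all $J$ adapted to $x$, all $v\in\mathbb R^N$, and all $u\perp x$:

$$M/2-Ck\le|J|\le2M+Ck,\tag{12}$$

$$\|A_Jv\|_2\le2\sqrt{|J|}\,\|v\|_2+C\|v\|_*,\tag{13}$$

$$\|(B_{J\setminus H}u)_-\|_2\ge\tfrac12\sqrt{|J|}\,\|u\|_2-C\|u\|_*\qquad\text{whenever }|H|\le\rho|J|,\tag{14}$$

$$|\langle\operatorname{sgn}(Ax),Au\rangle|\le C\sqrt m\|u\|_*.\tag{15}$$

Property (14) takes the place of the democratic robust null space property of [7]. It applies even when $|J|/m$ is tiny, because $J$ is not arbitrary. Property (15) is a variant of the sign-product estimates of [16].

We record two consequences. Let $\zeta_j$ be the $j$th smallest of the numbers $|\langle a_i,x\rangle|/\|x\|_2$. For $j\ge Ck$, applying (12) to $Z_j$ gives $j/(4m)\le\Psi(\zeta_j)\le3j/m$. Hence $\zeta_j\ge j/(4m)$, and also $\zeta_j\le6j/m$ if $j\le m/6$. In any set $J$, at least half of these numbers are at least $\zeta_{\lceil|J|/2\rceil}$. Therefore

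$$\|A_Jx\|_2\ge\frac{|J|^{3/2}}{12m}\|x\|_2\qquad\text{for every }J\text{ with }|J|\ge Ck,\tag{16}$$

$$\|A_{Z_j}x\|_2\le\frac{6j^{3/2}}{m}\|x\|_2\qquad\text{for }Ck\le j\le m/6.\tag{17}$$

### 2.4 Uniform tessellation

We use [17, Theorem 1.5]. Let $T$ be a subset of the unit sphere and let $w(T):=\mathbb E\sup_{v\in T}|\langle g,v\rangle|$, with $g$ standard Gaussian. If $m\ge C\delta^{-6}w(T)^2$, then with probability at least $1-2\exp(-c\delta^2m)$, all $v,v'\in T$ satisfy

$$\left|\frac1m\,\#\{i:\operatorname{sgn}\langle a_i,v\rangle\ne\operatorname{sgn}\langle a_i,v'\rangle\}-\frac{\arccos\langle v,v'\rangle}{\pi}\right|\le\delta.\tag{18}$$

## 3 Regime of Preset Thresholds

Here the thresholds do not depend on $A$. The vector $x$ and the error $e$ may depend on both.

**Proposition 1.** There are absolute constants $\kappa,\upsilon,c,D>0$ with the following property. For any fixed $\mu_1,\dots,\mu_m\in(0,\infty]$, with probability at least $1-\upsilon\exp(-k)$, the threshold-ignoring procedure satisfies

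$$\frac{\|x-x^\sharp\|_2}{\|x\|_2}\le D\,\frac{\eta}{\|A_{I(x)}x\|_2}$$

for all nonzero $s$-sparse $x$ with $|I(x)|\ge\kappa k$ and all $e,\eta$ with $\|e\|_2\le\eta\le c\|A_{I(x)}x\|_2$.

We work on the event that (9)–(17) hold. Write $n:=|I|$ and $E:=\|A_Ix\|_2$, and assume

$$k\le\omega^4n,\qquad\eta\le\omega^3E.\tag{19}$$

Here $\omega>0$ is a sufficiently small absolute constant, and the constants $C$ below do not depend on it. By (16) and (13),

$$0<E\le C\sqrt n\|x\|_2.\tag{20}$$

Since $\|A_Fx\|_2\le\eta$ by (8), estimate (16) shows that

$$|F|\le Ck\qquad\text{or}\qquad|F|^{3/2}\|x\|_2\le12m\eta.\tag{21}$$

In either case, (19) and (20) give

$$|F|\le C\omega^2m.\tag{22}$$

We decompose each $z\in\mathbb R^N$ as $z=\theta x+u$ with $u\perp x$, and attach to it the quantities

$$P:=V(z)+\sqrt L\|u\|_1,\qquad Q:=\sqrt n\|u\|_2,\qquad R_\pm:=(\theta-1)_\pm E.$$

The first lemma says that a nearly feasible, nearly sparse vector can be far from $x$ only if it is longer than $x$.

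**Lemma 2.** Every $z\in\mathbb R^N$ satisfies $Q+R_-\le C(P+\eta+R_+)$.

*Proof.* Let $r_i:=(|y_i|-\operatorname{sgn}(y_i)\langle a_i,z\rangle)_+$, so that $\|r\|_2=V(z)$. For $i\notin F$,

$$r_i\ge|y_i|-\theta|\langle a_i,x\rangle|-\langle b_i,u\rangle.\tag{23}$$

We claim that some adapted set $J$ with $|J|\ge n$ and $|F|\le\rho|J|$ satisfies

$$\|(B_{J\setminus F}u)_-\|_2\le V(z)+C(\eta+R_+).\tag{24}$$

*Case 1: $|F|\le\rho n$.* Take $J=I$. For $i\in I\setminus F$, (8) and (23) give

$$\langle b_i,u\rangle_-\le r_i+|e_i|+(\theta-1)_+|\langle a_i,x\rangle|,$$

and (24) follows.

*Case 2: $|F|>\rho n$.* The error may now have flipped most of the nonsaturated signs, so we use the smallest measurements instead. Take $J=Z_j$ with $j=|F|/\rho$. For small $\omega$, we have $n<j\le m/6$ by (22), and the second alternative in (21) holds by (19). Then (17) gives $\|A_Jx\|_2\le72\rho^{-3/2}\eta$. For $i\in J\setminus F$, (23) gives

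$$\langle b_i,u\rangle_-\le r_i+\big(1+(\theta-1)_+\big)|\langle a_i,x\rangle|.$$

Since $\eta\le E$, (24) follows again.

Combining (24) with (14) and $\sqrt k\le\omega^2\sqrt n$, we obtain $(1/2-C\omega^2)Q\le C(P+\eta+R_+)$. This is the required bound on $Q$.

To bound $R_-$, suppose $\theta<1$. For $i\in I\setminus F$, (8) and (23) give

$$(1-\theta)|\langle a_i,x\rangle|\le r_i+|e_i|+|\langle a_i,u\rangle|.$$

Moreover, $\|A_{I\setminus F}x\|_2\ge E-\eta\ge E/2$. By (13),

$$R_-/2\le V(z)+\eta+\|A_Iu\|_2\le C(P+\eta+Q).$$

The bound on $Q$ finishes the proof. □

The second lemma shows that a suitable $\tau$ prevents the solution of (6) from being too long.

**Lemma 3.** If $\omega E\le\tau\le2\omega E$, then (6) has a minimizer and every minimizer has $t>0$. The resulting candidate $z=w/t$ satisfies

$$P\le2\eta,\qquad Q+R_++R_-\le C\eta/\omega.\tag{25}$$

*Proof.* Put $\ell(v):=\langle\operatorname{sgn}(y),Av\rangle$. By (8), (11), (19), and (20),

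$$\ell(x)=\|Ax\|_1-2\|A_Fx\|_1\ge\big(m/2-C\sqrt{mk}\big)\|x\|_2-2\sqrt m\,\eta\ge m\|x\|_2/4.$$

For $u\perp x$, estimates (15), (9), and (22) give

$$|\ell(u)|\le C\sqrt m\|u\|_*+2\sqrt{|F|}\,\|Au\|_2\le C\omega m\|u\|_2+C\sqrt{mL}\,\|u\|_1.$$

Thus, for any $z=\theta x+u$, the number $\alpha:=\ell(u)/\ell(x)$ obeys

$$|\alpha|\sqrt n\|x\|_2\le C(\omega Q+P).\tag{26}$$

Let $\mathcal K$ be the closed convex set of feasible pairs $(w,t)$ whose objective value is at most that of the feasible pair $(x,1)/\ell(x)$. Take $(w,t)\in\mathcal K$ with $t>0$ and set $z=w/t=\theta x+u$. Then $1/t=\ell(z)=(\theta+\alpha)\ell(x)$, so $\theta+\alpha>0$. Dividing the comparison of objective values by $t$ and using $V(x)\le\eta$, we get

$$V(z)+\sqrt L\|z\|_1-\tau\le(\theta+\alpha)\big(\eta+\sqrt L\|x\|_1-\tau\big).$$

Splitting the coordinates according to the support of $x$ shows that $\|z\|_1\ge\theta\|x\|_1+\|u\|_1-2\sqrt s\|u\|_2$. Consequently,

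$$P+(\theta-1)(\tau-\eta)\le\eta+2\sqrt k\|u\|_2+|\alpha|\big(\sqrt k\|x\|_2+\tau\big).$$

By (19) and (20), we have $\sqrt k\|x\|_2+\tau\le C\omega\sqrt n\|x\|_2$ and $\omega E/2\le\tau-\eta\le2\omega E$. With (26), this yields

$$P+\frac\omega2R_+\le\eta+C\omega P+C\omega^2Q+2\omega R_-.$$

Lemma 2 gives $Q\le C(P+\eta+R_+)$. It also gives $R_-\le C(P+\eta)$, because $R_+=0$ whenever $R_->0$. Hence

$$P+\frac\omega2R_+\le\eta+C\omega(P+\eta)+C\omega^2R_+.$$

When $C\omega\le1/4$, we conclude that $3P+\omega R_+\le5\eta$. Another application of Lemma 2 proves (25) for every point of $\mathcal K$ with $t>0$.

It remains to prove existence. By (19), (20), (25), and (26), the vectors $z$ just considered are bounded and satisfy $|\theta+\alpha-1|\le C\omega^2\le1/2$. Thus the part of $\mathcal K$ where $t>0$ is bounded, and $t$ is bounded away from zero on it. By convexity, $\mathcal K$ has no point with $t=0$. So $\mathcal K$ is compact and the minimum is attained. □

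*Proof of Proposition 1.* Take $\kappa=\omega^{-4}$ and $c=\omega^3$, so that (19) holds.

Let $y_*:=\max_{i\in I}|y_i|$. By (8), $E/2\le\|y_I\|_2\le2E$, whence $y_*/2\le E\le2\sqrt m\,y_*$. Since $m\ge\omega^{-4}$, the interval $[\omega E,2\omega E]$ lies in $[y_*/m,my_*]$. The procedure therefore tries a value of $\tau$ covered by Lemma 3. The corresponding candidate $z=\theta x+u$ passes the test (7), because $\sigma_s(z)_1\le\|u\|_1$. By (25) and (20),

$$\|x^\sharp\|_2\le\|z\|_2\le\Big(1+\frac{C\eta}{\omega E}\Big)\|x\|_2.$$

Write $x^\sharp=\theta^\sharp x+u^\sharp$, with associated quantities $P^\sharp,Q^\sharp,R^\sharp_\pm$. The last display implies $R_+^\sharp\le C\eta/\omega$.

The vectors $u^\sharp$ and $x^\sharp$ agree off the support of $x$, so $\|u^\sharp\|_1\le\sigma_s(x^\sharp)_1+\sqrt{2s}\|u^\sharp\|_2$. The test (7) then gives $P^\sharp\le2\eta+2\omega^2Q^\sharp$. Inserting these bounds into Lemma 2 and absorbing the term $C\omega^2Q^\sharp$, we obtain

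$$Q^\sharp+R_+^\sharp+R_-^\sharp\le C\eta/\omega.$$

Finally, by (20),

$$\|x-x^\sharp\|_2\le\frac{R_+^\sharp+R_-^\sharp}{E}\|x\|_2+\frac{Q^\sharp}{\sqrt n}\le\frac C\omega\,\frac\eta E\,\|x\|_2.\qquad\square$$

By (12), the hypothesis on $|I(x)|$ holds as soon as $\sum_i\min\{1,\mu_i/\|x\|_2\}\ge Ck$. The following special case is convenient for comparison with earlier work.

**Corollary 4.** Suppose that at least half of the thresholds are at least $\mu$, that $\beta\ge1$, and that $m\ge C\beta k$. With probability at least $1-\upsilon\exp(-k)$,

$$\|x-x^\sharp\|_2\le C\beta^{3/2}\eta/\sqrt m$$

for all $s$-sparse $x$ with $0<\|x\|_2\le\beta\mu$ and all $\|e\|_2\le\eta\le c\beta^{-3/2}\sqrt m\|x\|_2$.

*Proof.* For $J=I(x)$, we have $M\ge m/(4\beta)$. Then (12) gives $|I|\ge m/(16\beta)$, and (16) gives $E\ge c\beta^{-3/2}\sqrt m\|x\|_2$. Apply Proposition 1. □

Thus the amplification factor found in [1] for a common threshold is achieved by convex programming without knowledge of the thresholds. Unlike the intermediate magnitude bounds of [7, 8], the estimate has no term $\delta\|x\|_2$.

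## 4 Regime of Adversarial Thresholds

We now let the thresholds depend on $A$, $x$, and $e$. Given $\gamma\in(0,1/2]$, put $K:=2^{10}\gamma^{-2}$ and choose

$$x^\star\in\operatorname*{argmin}_{z\in\mathbb R^N}\ \|z\|_2+\frac{\gamma}{4\sqrt s}\|z\|_1+\frac K{\sqrt m}V(z).\tag{27}$$

This program ignores both the thresholds and the size of the error.

**Proposition 5.** There are absolute constants $\kappa,\upsilon>0$ such that, if $m\ge\kappa\gamma^{-8}k$, then with probability at least $1-\upsilon\exp(-k)$,

$$\|x-x^\star\|_2\le2^{11}\gamma^{-3}\|e\|_2/\sqrt m$$

for all $s$-sparse $x$, all $e\in\mathbb R^m$, and all thresholds with $|I(x)|\ge(1/2+\gamma)m$.

*Proof.* Let $T$ be the set of unit vectors $v$ with $\|v\|_1\le6\sqrt s/\gamma$. Then $w(T)\le C\sqrt k/\gamma$, see [16]. For large $\kappa$, we may assume that (18) holds on $T$ with $\delta=\gamma/4$. By (11), we may also assume that

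$$\|A_Jv\|_1\ge2^{-8}\gamma^2m\qquad\text{for }v\in T\text{ and }|J|\ge\gamma m/8.\tag{28}$$

Set $h:=x^\star-x$ and suppose the conclusion fails, so that $K\|e\|_2/\sqrt m<\gamma\|h\|_2/2$. We compare the objective values at $x^\star$ and $x$, using (8) and $\|x^\star\|_1-\|x\|_1\ge\|h\|_1-2\sqrt s\|h\|_2$. This gives

$$\|x^\star\|_2-\|x\|_2+\frac\gamma{4\sqrt s}\|h\|_1+\frac K{\sqrt m}V(x^\star)\le\gamma\|h\|_2.$$

The difference $\|x^\star\|_2-\|x\|_2$ is at least $\|h\|_2-2\|x\|_2$. Hence $\|h\|_2\le4\|x\|_2$, and in particular $x\ne0$. The same difference is at least $\langle x,h\rangle/\|x\|_2\ge-\|h\|_2$. Therefore

$$\frac{\langle x,h\rangle}{\|x\|_2\|h\|_2}\le\gamma,\qquad\frac h{\|h\|_2}\in T,\qquad\frac K{\sqrt m}V(x^\star)\le\frac32\|h\|_2.\tag{29}$$

The angle between $x$ and $h$ is at least $\pi(1-\gamma)/2$. By (18), the signs of $Ax$ and $Ah$ differ on at least $(1/2-3\gamma/4)m$ indices. At least $\gamma m/4$ of these lie in $I$. Furthermore,

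$$\|A_Fx\|_1\le\|e\|_1<2^{-10}\gamma^2m\|h\|_2\le2^{-8}\gamma^2m\|x\|_2,$$

so $|F|<\gamma m/8$ by (28).

There is thus a set $J\subseteq I\setminus F$ with $|J|\ge\gamma m/8$ on which the signs of $Ax$ and $Ah$ differ. For $i\in J$, (8) gives

$$|y_i|-\operatorname{sgn}(y_i)\langle a_i,x^\star\rangle\ge|\langle a_i,h\rangle|-|e_i|.$$

Summing over $J$ and applying (28), we find

$$\sqrt m\,V(x^\star)\ge\|A_Jh\|_1-\|e\|_1\ge3\cdot2^{-10}\gamma^2m\|h\|_2.$$

This says $KV(x^\star)/\sqrt m\ge3\|h\|_2$, which contradicts (29). □

## 5 Optimality

### 5.1 The error bound

Take any matrix, any thresholds, and any $x$ with $E=\|A_Ix\|_2>0$. Set $x':=(1+\eta/E)x$. Let $e$ equal $(\eta/E)Ax$ on $I$ and zero elsewhere. Then $\|e\|_2=\eta$, and the pairs $(x,e)$ and $(x',0)$ produce the same data.

For small $\eta>0$, one has $I(x')=I(x)$. The bound (4) then allows an absolute error $D\eta\|x\|_2/E$ at each of the two vectors, while their distance is $\eta\|x\|_2/E$. Hence no procedure satisfies (4) with $D<1/2$, even if it knows the thresholds.

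### 5.2 The number of nonsaturated measurements

The usual packing argument applies. Take all thresholds infinite, so that $|I|=m$. Suppose some matrix, annihilating no nonzero $s$-sparse vector, admits a procedure satisfying (4) for all such vectors and all $\eta\le c\|Ax\|_2$.

By [9, Lemma 10.12], there are at least $(N/4s)^{s/2}$ vectors that are $s$-sparse and have pairwise angles at least $\pi/3$. Rescale them so that their images under $A$ have unit norm. Any two of them satisfy $\|x-x'\|_2\ge\frac12\max\{\|x\|_2,\|x'\|_2\}$.

The data $Ax$ are compatible with both vectors at error level $\|Ax-Ax'\|_2$. So (4) forces $\|Ax-Ax'\|_2\ge\min\{c,1/(4D)\}$. A volume comparison in $\mathbb R^m$ then gives $m\ge c's\ln(N/4s)$, with $c'>0$ depending only on $c$ and $D$.

### 5.3 The fraction one half

**Proposition 6.** Let $N\ge2$ and suppose the first column of $A$ has no zero entry. There are distinct $2$-sparse vectors $x,x'$ and threshold sequences $(\mu_i),(\mu_i')$ that produce the same error-free data, each with at least $m/2$ nonsaturated measurements.

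*Proof.* Let $x=(1,0,\dots,0)$ and $x'=\theta(1,\delta,0,\dots,0)$ with $\theta,\delta>0$. Choose $\delta$ so small that all the ratios $\langle a_i,x'\rangle/\langle a_i,x\rangle$ are positive. Then choose $\theta$ so that $1$ is a median of these ratios.

Set $\mu_i=\infty$ if $|\langle a_i,x\rangle|\le|\langle a_i,x'\rangle|$, and $\mu_i=|\langle a_i,x'\rangle|$ otherwise. Define $\mu_i'$ with the roles of $x$ and $x'$ exchanged. Each sequence has at least $m/2$ infinite terms, and in both cases

$$y_i=\operatorname{sgn}(\langle a_i,x\rangle)\min\{|\langle a_i,x\rangle|,|\langle a_i,x'\rangle|\}.\qquad\square$$

Thus the fraction $1/2$ in Proposition 5 is sharp, and the thresholds in Proposition 1 cannot be allowed to depend freely on $A$. We leave open whether the choice of $\tau$ in the preset regime can be made without a bound $\eta$ on the error.

## Appendix

### A deviation inequality

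Let $G\in\mathbb R^{d\times N}$ and $g\in\mathbb R^d$ be standard Gaussian. Let $f:\mathbb R^d\to\mathbb R$ be positively homogeneous and subadditive, with $f\le\|\cdot\|_2$. The general matrix deviation inequality [18, Theorem 11.1.5] states that, for bounded $T\subseteq\mathbb R^N$,

$$\mathbb E\sup_{v\in T}\big|f(Gv)-\|v\|_2\,\mathbb Ef(g)\big|\le Cw(T).$$

Take $T=\{v:\|v\|_*\le\sqrt k\}$. Its elements satisfy $\|v\|_2\le1$ and $\|v\|_1\le\sqrt s$, so $w(T)\le C\sqrt k$, see [16]. The supremum is a $1$-Lipschitz function of $G$. By Gaussian concentration and homogeneity, for each $\Gamma\ge1$, with probability at least $1-\exp(-\Gamma k)$,

$$\big|f(Gv)-\|v\|_2\,\mathbb Ef(g)\big|\le C\sqrt\Gamma\,\|v\|_*\qquad\text{for all }v\in\mathbb R^N.\tag{30}$$

### Proof of the estimates for arbitrary sets of rows

For (9), use (30) with $f=\|\cdot\|_2$. For (10), use $f(\xi)=\max_{|X|\le s}\|\xi_X\|_2$, whose Gaussian mean is at most $C\sqrt k$ because $m\le N$.

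For (11), let $f_j(\xi)$ be $m^{-1/2}$ times the sum of the $j$ largest absolute entries of $\xi$. Since $m\le N\le\exp(k)$, a union bound gives (30) for all $f_j$ at once. If $|J|=j$, then $\|A_Jv\|_1\ge\sqrt m\,(f_m-f_{m-j})(Av)$. The variables $\Psi(|g_i|)\le|g_i|$ are independent and uniform on $[0,1]$. The expected sum of the $j$ smallest $|g_i|$ is therefore at least $\sum_{i\le j}i/(m+1)\ge j^2/(2m)$, and (11) follows.

### Proof of the one-sided restricted isometry property

We prove (12)–(15). As in [11], we use a fine net of sparse directions. We also discretize the thresholds relative to $\|x\|_2$, which makes the result uniform over all magnitudes.

*Step 1: a finite family.* Let $q:=\lceil N/s\rceil$. By (9) and $k\le m\le N$, there is an absolute $C_1\ge1$ such that $\|Av\|_2\le C_1\sqrt N\|v\|_2$ for all $s$-sparse $v$. Set $\epsilon:=q^{-3/2}/C_1$, so that

$$C_1\sqrt N\,\epsilon\le\sqrt s/q.\tag{31}$$

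For each support of size $s$, choose an $\epsilon$-net of the corresponding unit sphere. Together these nets have at most $\binom Ns(3/\epsilon)^s\le\exp(Ck)$ points.

To $\nu$ and $\|x\|_2$, associate the *profile*

$$p_i:=q^{-1}\big\lfloor q\,\Psi(\nu_i/\|x\|_2)\big\rfloor,\qquad i=1,\dots,m.$$

Constant sequences $\nu$ give at most $q+1$ profiles. For $\nu=(\mu_i)$, each $p_i$ is monotone in $\|x\|_2$ and changes value at most $q$ times, which gives at most $mq+1$ profiles. Hence there are at most $\exp(Ck)$ pairs $(x_0,p)$ of a net point and a profile. This family is deterministic because the thresholds are preset.

*Step 2: estimates for one pair.* The variables $U_i:=\Psi(|\langle a_i,x_0\rangle|)$ are independent and uniform on $[0,1]$. Define

$$J^+:=\{i:U_i\le p_i+2/q\},\qquad J^-:=\{i:1/q<U_i<p_i-1/q\}.$$

Each estimate in this step fails with probability at most $C\exp(-\Gamma k)$. We fix the absolute constant $\Gamma$ large enough to permit a union bound over all pairs.

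A sum $Y$ of independent Bernoulli variables satisfies $\mathbb EY/2-r\le Y\le2\mathbb EY+r$ with probability at least $1-2\exp(-r)$. Since $m/q\le s$, we get

$$|J^+\setminus J^-|\le Ck,\qquad|J^-|\ge\tfrac12\sum_ip_i-Ck,\qquad|J^+|\le2\sum_ip_i+Ck.\tag{32}$$

Conditionally on $J^+$, the variables $|\langle a_i,x_0\rangle|$, $i\in J^+$, are independent. Each is stochastically dominated by the absolute value of a standard Gaussian. Thus

$$\|A_{J^+}x_0\|_2\le\sqrt{|J^+|}+C\sqrt k.\tag{33}$$

Now condition on $Ax_0$, which fixes $J^\pm$. The matrix $B^0$ with rows $\operatorname{sgn}(\langle a_i,x_0\rangle)a_i^\top$ acts on $x_0^\perp$ as a standard Gaussian matrix. Using (30) with $f=\|\cdot\|_2$ and with $f(\xi)=m^{-1/2}\sum_i\xi_i$, we obtain for all $v\perp x_0$

$$\|A_{J^+}v\|_2\le\sqrt{|J^+|}\,\|v\|_2+C\|v\|_*,\qquad|\langle\operatorname{sgn}(Ax_0),Av\rangle|\le C\sqrt m\|v\|_*.\tag{34}$$

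With $d=|J^-|$, we apply (30) to two more functions on $\mathbb R^d$.

- The function $\|\xi_-\|_2$ has Gaussian second moment $d/2$ and variance at most one. Its mean is at least $\sqrt{d/2}-1$.
- The function $\max_{|H|\le2\rho d}\|\xi_H\|_2$ is at most $(2\rho d)^{1/4}\|\xi\|_4$. Its Gaussian mean is at most $(6\rho)^{1/4}\sqrt d\le\sqrt d/5$.

Subtracting, and noting that $1/\sqrt2-1/5>1/2$, we get

$$\|(B^0_{J^-\setminus H}v)_-\|_2\ge\tfrac12\sqrt{|J^-|}\,\|v\|_2-C\|v\|_*\qquad\text{for }v\perp x_0\text{ and }|H|\le2\rho|J^-|.\tag{35}$$

*Step 3: passage to all sparse vectors.* Let $J$ be adapted to $x$, with profile $p$. Let $x_0$ be a point within $\epsilon$ of $\bar x:=x/\|x\|_2$, taken from the net of a support containing that of $x$. By (31), $\|A(\bar x-x_0)\|_2\le\sqrt s/q$. Hence

$$X:=\{i:|\langle a_i,\bar x-x_0\rangle|>1/q\}$$

has at most $s$ elements. Since $\Psi$ is increasing and $1$-Lipschitz,

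$$J^-\setminus X\subseteq J\subseteq J^+\cup X.\tag{36}$$

Moreover, the $i$th rows of $B$ and $B^0$ agree whenever $i\notin X$ and $U_i>1/q$. So they agree on $J^-\setminus X$, and they can differ only on $X\cup(J^+\setminus J^-)$.

By (32) and (36), the sizes of $J$, $J^-$, and $J^+$ differ by at most $Ck$. Since $|M-\sum_ip_i|\le s$, property (12) follows.

For $v\in\mathbb R^N$, put $v_0:=v-\langle v,x_0\rangle x_0$. Then $\|v_0\|_2\le\|v\|_2$ and $\|v_0\|_*\le2\|v\|_*$. By (36),

$$\|A_Jv\|_2\le\|A_{J^+}v_0\|_2+\|v\|_2\|A_{J^+}x_0\|_2+\|A_Xv\|_2.$$

Property (13) follows from (34), (33), and (10).

Next let $u\perp x$ and define $u_0$ in the same way. Since $|\langle u,x_0\rangle|\le\epsilon\|u\|_2$, (31) gives

$$\|A(u-u_0)\|_2\le\sqrt s\|u\|_2,\qquad\sqrt m\|u-u_0\|_2\le\sqrt s\|u\|_2.\tag{37}$$

If $|J|>2|J^-|$, then $|J|\le Ck$, and (14) is trivial once its constant is large enough. Otherwise $|H|\le\rho|J|$ implies $|H|\le2\rho|J^-|$. In that case, (35), (10), and (37) give

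$$\begin{aligned}\|(B_{J\setminus H}u)_-\|_2&\ge\|(B^0_{J^-\setminus H}u_0)_-\|_2-\|A_Xu_0\|_2-\|A(u-u_0)\|_2\\&\ge\tfrac12\sqrt{|J^-|}\,\|u\|_2-C\|u\|_*.\end{aligned}$$

As $\sqrt{|J^-|}\ge\sqrt{|J|}-C\sqrt k$, this proves (14).

Finally, $B$ and $B^0$ differ in at most $Ck$ rows, so

$$|\langle\operatorname{sgn}(Ax),Au\rangle|\le|\langle\operatorname{sgn}(Ax_0),Au_0\rangle|+\sqrt m\|A(u-u_0)\|_2+C\sqrt k\|Au\|_2.$$

By (34), (37), (9), and $k\le m$, each term is at most $C\sqrt m\|u\|_*$. This proves (15). □
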